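# UNCOUPLED VARIABLE-METRIC EXTRAGRADIENT METHOD FOR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Explicit rank-one formulas are given for the two matrices of the variable-metric extragradient method. Each player uses only its own partial gradients. For convex–concave functions compatible with self-concordant barriers of compact feasible sets, in particular for quadratic ones, the method with barrier terms has, with high probability, an iteration bound of interior-point type that contains no condition number. A modification converges locally superlinearly, with high probability, at a nondegenerate unconstrained saddle point of a smooth function. For arbitrary Lipschitz convex–concave functions on convex bodies of fixed dimension, a cutting-plane method with the same information reaches accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ evaluations.

**Keywords:** saddle-point problems, extragradient method, variable metric, uncoupled dynamics.

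## 1. Introduction

Saddle points describe optimal strategies in zero-sum games and primal–dual solutions of convex programs. The basic gradient method for finding them is the extragradient method [1]. It is *uncoupled*: each of the two players sees only its own partial gradient, and sees neither the moves nor the gradients of the other. Its weakness is sensitivity to conditioning. The iteration bounds known to us for uncoupled gradient methods either grow as a power of $1/\varepsilon$ (see [2]) or contain a condition number of the problem [3, 4], which is unbounded even among matrix games of a fixed size.

Newton path-following [5] and cutting-plane methods [6, 7] do not have this weakness, but they process the derivatives of both players together. So do the quasi-Newton methods [8, 9], whose bounds also contain a power of the condition number.

A variable metric is the natural way to seek such speed within the extragradient scheme. A continuous method of this kind is studied in [10]. Budak and Nichiporchuk [11] proposed a discrete method with one positive definite matrix for each player. They proved convergence for nonincreasing matrices and short steps, gave no rate, and left the choice of the matrices open. For linear problems, good block-diagonal metrics are known (see [12]), but they are defined through all the blocks of the Hessian. The question is whether the players can find them separately.

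We show that they can. Each player averages the outer products of the changes that small random perturbations produce in its own gradient. For functions compatible with barriers in the sense of condition (14) below, which includes all convex–concave quadratics, the extragradient method then follows the central path with high probability (Theorem 1). For a matrix game with bounded entries and $N$ pure strategies in all, it takes about $N^{3/2}\ln(N/\varepsilon)$ iterations, whatever the matrix. Near an unconstrained saddle point with a nonsingular Lipschitz Hessian, the same matrices and a modified step give superlinear convergence (Theorem 2). Finally, an uncoupled cutting-plane method converges linearly, at a rate depending only on the dimensions, for every Lipschitz convex–concave function on convex bodies (Theorem 3).

Fitting a metric to random gradient differences is an idea used by Li [13], and the mean of our update is a form of operator scaling [14]. Path-following for compatible convex–concave functions is due to Nemirovski [5]. The new fact behind Theorems 1 and 2 is Lemma 1: for a convex–concave function, normalizing the gradient of each player separately makes the whole Hessian orthogonal.

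In a matrix game the players could also read off the matrix by a prearranged sequence of pure strategies (see [15]). The rule in Theorems 1 and 2 involves no such protocol and does not need bilinearity. Our absolute constants are large, so the theorems are complexity results and do not recommend practical parameter values.

## 2. Uncoupled Variable-Metric Extragradient Method

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be convex bodies, i.e., compact convex sets with nonempty interior. We seek $(x_*,y^*)$ such that

$$f(x_*,y)\le f(x_*,y^*)\le f(x,y^*)\quad\forall x\in X,\ \forall y\in Y.\tag{1}$$

Put $z=(x,y)$, $Z=X\times Y$ and $N=n+m$. Accuracy is measured by
$$\operatorname{gap}(z)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).$$

The players have self-concordant barriers $b_X$ and $b_Y$ for their sets, with parameters summing to $\nu$. Let $b=b_X+b_Y$ and $|h|_z=\langle b''(z)h,h\rangle^{1/2}$. We use the following standard facts [16, Ch. 4]. Each barrier satisfies $|b'''[h,h,h]|\le2(b''[h,h])^{3/2}$. If $z$ is interior and $|h|_z<1$, then $z+h$ is interior. For interior $z$, any $z'\in Z$, and the minimizer $z^c$ of $b$,

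$$|\langle b'(z),h\rangle|\le\sqrt\nu\,|h|_z,\qquad\langle b'(z),z'-z\rangle\le\nu,\qquad|z'-z^c|_{z^c}\le3\nu.\tag{2}$$

At iteration $k$ the method works with the function

$$f_k(x,y)=\tau_kf(x,y)+M^2\bigl(b_X(x)-b_Y(y)\bigr).\tag{3}$$

The predictor and the main step are those of [11] with step length $1/4$. The barriers make the projections unnecessary:

$$\bar x_k=x_k-\tfrac14G_k^{-1}(f_k)'_x(z_k),\qquad\bar y_k=y_k+\tfrac14H_k^{-1}(f_k)'_y(z_k),\tag{4}$$

$$x_{k+1}=x_k-\tfrac14G_k^{-1}(f_k)'_x(\bar z_k),\qquad y_{k+1}=y_k+\tfrac14H_k^{-1}(f_k)'_y(\bar z_k).\tag{5}$$

The players also draw independent centered Gaussian vectors $s_k^x$, $s_k^y$ with covariances $G_k^{-1}$, $H_k^{-1}$. With $s_k=(s_k^x,s_k^y)$, they set

$$u_k=(u_k^x,u_k^y)=\frac{f_k'(z_k+\rho_ks_k)-f_k'(z_k)}{\rho_k},\tag{6}$$

$$G_{k+1}=(1-\eta_k)G_k+\eta_ku_k^x(u_k^x)^T,\qquad H_{k+1}=(1-\eta_k)H_k+\eta_ku_k^y(u_k^y)^T.\tag{7}$$

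The numbers $M,\tau_k,\rho_k,\eta_k$ are fixed in advance, so nothing is exchanged during the run. An iteration takes three gradient evaluations and, if Cholesky factors are updated, $O(n^2+m^2)$ further operations. If an evaluation point is not interior, the run stops and counts as a failure.

Let $S=\operatorname{diag}(I_n,-I_m)$, and let $\operatorname{bd}A=\frac12(A+SAS)$ be the block-diagonal part of $A$. A symmetric matrix $K$ is a *saddle matrix* if $K_{xx}\succeq0$ and $K_{yy}\preceq0$. Hessians of convex–concave functions are saddle matrices.

Write $D_k=\operatorname{diag}(G_k,H_k)$. In a metric $D$ of this form, the norms of a displacement $h$, a gradient $g$ and a Hessian $K$ are the Euclidean norms of $D^{1/2}h$, $D^{-1/2}g$ and $D^{-1/2}KD^{-1/2}$. The first is denoted by $\|h\|_D$. We denote the operator norm of the last matrix by $\sigma(K,D)$ and the logarithm of its condition number by $\omega(K,D)$. The method and these quantities are invariant under separate linear changes of $x$ and $y$, so any one metric may be taken equal to $I$.

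For a quadratic function with Hessian $K$, the update (7) is stationary in the mean when $\operatorname{bd}(KD^{-1}K)=D$. The next lemma shows that this forces $KD^{-1}K=D$.

**Lemma 1.** *Let $K$ be a nonsingular saddle matrix and $T=\operatorname{bd}K^2$. Let $\sigma_+$ and $\sigma_-$ be the largest and smallest moduli of the eigenvalues of $K$, with unit eigenvectors $v_+$ and $v_-$. Then*

$$\tfrac12(\sigma_+^2+\sigma_-^2)\le\langle Tv_+,v_+\rangle\le\sigma_+^2,\tag{8}$$

$$\langle Tv_+,v_+\rangle-\langle Tv_-,v_-\rangle\ge2^{-13}\sigma_+^2\bigl(1-\sigma_-^2/\sigma_+^2\bigr)^5.\tag{9}$$

*In particular, $T=I$ implies $K^2=I$.*

**Proof.** By homogeneity assume $\sigma_+=1$. Put $\chi=1-\sigma_-^2$, $v=v_+$ and $J=SK$. Then $J^TJ=K^2$ and $T=\frac12(J^TJ+JJ^T)$. Since $K$ is a saddle matrix, $P=\frac12(J+J^T)$ satisfies $0\preceq P\preceq I$. The matrix $U=JJ^T-\sigma_-^2I$ satisfies $0\preceq U\preceq\chi I$. With $\zeta=\langle Uv,v\rangle$ we have

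$$\langle Tv_+,v_+\rangle=\tfrac12(1+\sigma_-^2+\zeta),\qquad\langle Tv_-,v_-\rangle\le\tfrac12(1+\sigma_-^2).$$

This proves (8) and reduces (9) to the inequality $\zeta\ge2^{-12}\chi^5$.

Let $a=\langle Pv,v\rangle=\langle Jv,v\rangle$. From $J^TJv=v$ we obtain

$$\chi a=\langle Uv,Jv\rangle\le\|Uv\|\le\sqrt{\chi\zeta},$$

so $\zeta\ge\chi a^2$. On the other hand,

$$\chi-\zeta=\|Jv\|^2-\|J^Tv\|^2=2\langle Pv,(J-J^T)v\rangle\le4\|Pv\|\le4\sqrt a.$$

Thus either $\zeta\ge\chi/2$ or $a\ge\chi^2/64$. In both cases $\zeta\ge2^{-12}\chi^5$. Q.E.D.

The opposite signs of the diagonal blocks are essential. For $0<t<\pi/4$, the positive definite matrix $\begin{pmatrix}\cos t&\sin t\\ \sin t&\cos t\end{pmatrix}$ has $T=I$, and its condition number is unbounded as $t\to\pi/4$.

We turn to the random update. A *cycle* is a run of $W$ consecutive iterations with $\eta_k=\theta/W$. Here $\theta>0$ does not exceed a sufficiently small absolute constant. Unless stated otherwise, the positive constants $c$, $c'$ and those in $O(\cdot)$ are absolute and independent of $\theta$.

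Number the iterations of a cycle from zero, condition on the preceding history, and take all norms in the metric $D_0$. Write
$$u_j=K_js_j+e_j,\qquad K_j=f_j''(z_j).$$
The matrix $K_j$ is determined before $s_j$ is drawn.

**Lemma 2.** *Let $K$ be a nonsingular saddle matrix with $\sigma=\sigma(K,D_0)\le2$, and let $\omega=\omega(K,D_0)$. With probability at least $1-\exp(3N-\theta^2W/800)$ the following assertions hold together.*

1. *Every vector drawn in the cycle satisfies $\|s_j\|_{D_j}^2\le W$.*
2. *If $l\le W$ and*
$$\|K_j-K\|\le\theta,\qquad\|e_j\|\le\theta\tag{10}$$
*for all $j<l$, then $(1-\theta)D_0\preceq D_l\preceq(1+6\theta)D_0$.*
3. *If (10) holds for all $j<W$, then for some $\vartheta\in[\frac12(1+e^{-2\omega}),1]$,*
$$\ln\sigma(K,D_W)=\ln\sigma+\theta(1-\vartheta\sigma^2)+O(\theta^2),\tag{11}$$
$$\omega(K,D_W)\le\omega-c\,\theta\sigma^2\min(\omega,1)^5+O(\theta^2).\tag{12}$$

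**Proof.** Take $D_0=I$. Given the past, $w_j=K_js_j$ is a centered Gaussian vector with covariance $\Sigma_j=K_jD_j^{-1}K_j$. Put $\Xi_j=w_jw_j^T-\Sigma_j$ if step $j$ is reached and $\|\Sigma_j\|\le5$, and put $\Xi_j=0$ otherwise.

For a unit vector $v$ and $|\lambda|\le1/20$, the conditional expectation of $\exp(\lambda\langle\Xi_jv,v\rangle)$ is at most $\exp(50\lambda^2)$. The maximal inequality for nonnegative supermartingales, with $\lambda=\pm\theta/200$, gives

$$\Pr\Bigl\{\max_{l\le W}\Bigl|\sum_{j<l}\langle\Xi_jv,v\rangle\Bigr|>\theta W/2\Bigr\}\le2e^{-\theta^2W/800}.$$

The unit sphere has a $1/4$-net of at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Also, $\|s_j\|^2_{D_j}$ has the $\chi^2$ distribution with $N$ degrees of freedom, so it exceeds $W$ with probability at most $2^{N/2}e^{-W/4}$. Hence, with the stated probability, assertion 1 holds and
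$$\Bigl\|\sum_{j<l}\Xi_j\Bigr\|\le\theta W\quad\text{for all }l\le W.$$

We always have $D_j\succeq(1-\theta)I$. Under (10), therefore, $\|\Sigma_j\|\le5$ for $j<l$. The matrix with columns $w_j$, $j<l$, then has norm at most $\sqrt{(5+\theta)W}$, and the matrix with columns $e_j$ has norm at most $\theta\sqrt W$. Consequently,

$$\sum_{j<l}u_ju_j^T=\sum_{j<l}\Sigma_j+O(\theta W)\preceq6WI.$$

With $\eta=\theta/W$, formula (7) gives

$$D_l=(1-\eta)^lI+\eta\sum_{j<l}(1-\eta)^{l-1-j}\operatorname{bd}(u_ju_j^T),$$

and assertion 2 follows.

Now let $l=W$. By assertion 2, $\Sigma_j=K^2+O(\theta)$. The powers of $1-\eta$ in the last sum lie in $[1-\theta,1]$ and multiply positive semidefinite matrices. Hence

$$D_W=I+\theta E+O(\theta^2)=e^{\theta E}+O(\theta^2),\qquad E=\operatorname{bd}K^2-I.$$

Consider the saddle matrices $K(t)=e^{-tE/2}Ke^{-tE/2}$, $0\le t\le\theta$. The singular values of $D_W^{-1/2}KD_W^{-1/2}$ differ from those of $K(\theta)$ by factors $1+O(\theta^2)$.

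By Rellich's theorem, the eigenvalues $\lambda(t)$ and unit eigenvectors $v(t)$ of $K(t)$ can be chosen analytic in $t$. Differentiating, we find

$$\frac d{dt}\ln|\lambda|=-\langle Ev,v\rangle=1-\langle(\operatorname{bd}K(t)^2)v,v\rangle+O(\theta).$$

In particular, the logarithms of the extreme singular values change by $O(\theta)$ on the interval. For almost every $t$, their derivatives are given by this formula with $v=v_\pm(t)$. Apply (8) and (9) to $K(t)$, use $1-e^{-2\omega}\ge\frac12\min(\omega,1)$, and integrate. This gives (11) and (12). Q.E.D.

For small $\theta$, relations (11) and (12) have the following consequences, which persist if the constants in $O(\theta^2)$ are enlarged. A cycle changes $\ln\sigma$ by $O(\theta)$. It lowers $\sigma$ if $\sigma\ge1.8$, and raises $\ln\sigma$ by at least $\theta/2$ if $\sigma\le0.6$. It raises $\omega$ by at most $O(\theta^2)$, and lowers it by at least $c'\theta$ if $\sigma\ge1/2$ and $\omega\ge1/2$. In particular, a cycle preserves the conditions

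$$1/2\le\sigma\le2,\qquad\omega\le1.\tag{13}$$

We can now estimate the complexity of the method (3)–(7).

**Theorem 1.** *There are absolute constants $\theta,C_1,C_2>0$ with the following property. Suppose that:*

1. *The function $f$ is continuous and convex–concave on $Z$, and three times continuously differentiable in its interior.*
2. *For some $\beta\ge0$, all interior $z$ and all $h$,*
$$|f'''(z)[h,h,h]|\le\beta\,\langle Q(z)h,h\rangle\,|h|_z,\qquad Q=\operatorname{diag}(f''_{xx},-f''_{yy}).\tag{14}$$
3. *For all $h$ we have $|\langle f'(z^c),h\rangle|\le V|h|_{z^c}$ and $|\langle f''(z^c)h,h\rangle|\le V|h|_{z^c}^2$. The accuracy and the failure probability satisfy $0<\varepsilon\le V$ and $0<p<1$.*
4. *With*
$$M=\beta+2,\qquad\Lambda=M\sqrt\nu\,\ln\frac{M\nu V}\varepsilon,\qquad R=\lceil C_1\Lambda\rceil,\qquad W=\Bigl\lceil C_2\Bigl(N+\ln\frac\Lambda p\Bigr)\Bigr\rceil,$$
*the method starts from $z_0=z^c$, $D_0=M^2b''(z^c)$, $\tau_0=\theta^2/V$ and uses*
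$$\eta_k=\frac\theta W,\qquad\rho_k=\rho=\frac{\theta^2}W,\qquad\tau_{k+1}=\min\Bigl\{\Bigl(1+\frac\rho{M\sqrt\nu}\Bigr)\tau_k,\ \frac{2M^2\nu}\varepsilon\Bigr\}.$$

*Then, with probability at least $1-p$, the method stays in the interior of $Z$ for*

$$k=2RW=O\bigl(\Lambda\,(N+\ln(\Lambda/p))\bigr)$$

*iterations, and its last iterate satisfies $\operatorname{gap}(z_k)\le\varepsilon$.*

Condition (14) holds with $\beta=0$ for every convex–concave quadratic function. For a matrix game with entries in $[-1,1]$ and logarithmic barriers on the simplices, we can take $\nu=N+2$ and $V=2$. If $f$ is strongly convex–concave with modulus $\mu$ and $\|f'''\|\le L_3$, we can take $\beta=L_3\operatorname{diam}(Z)/\mu$. The size of the first and second derivatives enters only through $\ln V$.

**Proof.** Divide the run into $2R$ cycles. We show that at the beginning of each cycle, in the current metric, the Hessian $f_k''(z_k)$ satisfies (13) and $\|f_k'(z_k)\|\le\theta^2$. This holds at the start, where the normalized Hessian is $S+O(\theta^2)$ and $b'(z^c)=0$.

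Assume that it holds at the beginning of some cycle. Renumber the iterations from zero, take $D_0=I$, put $K=f_0''(z_0)$, and work on the event of Lemma 2.

We first bound the derivatives near $z_0$. Let $Q_j=\tau_jQ+M^2b''=S\operatorname{bd}f_j''$. By (14) and self-concordance,

$$|f_j'''(z)[h,h,h]|\le M|h|_z\langle Q_jh,h\rangle\le\langle Q_jh,h\rangle^{3/2}\le\|f_j''(z)\|^{3/2}\|h\|^3.$$

Polarization gives $\|f_j'''\|=O(\|f_j''\|^{3/2})$. Moreover, $M^2b''(z_0)\preceq2I$ and $M\ge2$, so the unit ball about $z_0$ lies in the interior of $Z$. It follows that $\|f_0''\|\le3$ on a ball $\mathcal B$ of absolute radius about $z_0$. On this ball $M^2b''\preceq3I$, and (2) gives $M^2\|b'\|\le M\sqrt{3\nu}$.

For any two indices $i,j$,

$$f_j=\frac{\tau_j}{\tau_i}f_i-\Bigl(\frac{\tau_j}{\tau_i}-1\Bigr)M^2(b_X-b_Y),$$

and $\tau_j/\tau_0=1+O(\theta^2)$ for $j\le W$. Thus on $\mathcal B$

$$\|f_j''(z)-K\|=O(\theta^2+\|z-z_0\|),\qquad\|f_j'''(z)\|=O(1),\tag{15}$$

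$$\|f_{j+1}'(z)\|\le(1+\rho)\|f_j'(z)\|+2\rho.\tag{16}$$

Next consider the linearized extragradient step. The matrix $J=SK$ is monotone, and by (13) its singular values lie in $[1/6,2]$. For $\bar w=w-\frac14Jw$, the inequality $\langle J\bar w,\bar w\rangle\ge0$ yields

$$\|w-\tfrac14J\bar w\|^2\le\|w\|^2-\tfrac1{16}\|Jw\|^2+\tfrac1{16}\|J(\bar w-w)\|^2\le\bigl(1-\tfrac1{768}\bigr)\|w\|^2.\tag{17}$$

Put $r_j=\|f_j'(z_j)\|$ and $q=1-1/2000$. We prove by induction that each step of the cycle stays in $\mathcal B$, satisfies (10), and obeys

$$\|\bar z_j-z_j\|+\|z_{j+1}-z_j\|=O(r_j),\qquad r_{j+1}\le qr_j+2\rho.\tag{18}$$

Suppose this is true for $j<l$. Then
$$\sum_{j\le l}r_j\le\frac{\theta^2+2\rho W}{1-q}=O(\theta^2),$$
so $\|z_l-z_0\|=O(\theta^2)$. By Lemma 2, $D_l=I+O(\theta)$. Formulas (4), (5) and (15) now give the first part of (18) for $j=l$. Hence $\bar z_l$ and $z_{l+1}$ are within $O(\theta^2)$ of $z_0$. The same is true of $z_l+\rho s_l$, because $\|s_l\|^2\le2W$. By (15),
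$$\|K_l-K\|=O(\theta^2),\qquad\|e_l\|=O(\rho\|s_l\|^2)=O(\theta^2),$$
which implies (10). Integrating the Hessian along the two steps, we also obtain

$$Sf_l'(z_{l+1})=\bigl(I-\tfrac14J+\tfrac1{16}J^2+O(\theta)\bigr)Sf_l'(z_l).$$

For small $\theta$, inequalities (16) and (17) give the second part of (18). This completes the induction. Once $\tau_j$ has reached its final value, the term $2\rho$ in (18) is absent.

At the end of the cycle,
$$r_W\le q^W\theta^2+\frac{2\rho}{1-q}\le\frac{\theta^2}2$$
if $C_2$ is large. Passing to the metric $D_W$ increases this norm by a factor of at most $(1-\theta)^{-1/2}$. Relations (11) and (12) hold for $K$. Replacing $K$ by $f_W''(z_W)=K+O(\theta^2)$ changes their left-hand sides by $O(\theta^2)$, since all singular values are bounded below by an absolute constant. Thus (13) holds at the beginning of the next cycle, and so does the bound on the gradient.

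Now fix $\theta$ and return to the original numbering. Choose $C_1$ so that $\tau_k$ reaches $2M^2\nu/\varepsilon$ within $R$ cycles. This is possible because, until then, $\ln\tau_k$ grows by at least $\theta^2/(2M\sqrt\nu)$ per cycle. Take $C_2$ large enough that also
$$2R\exp(3N-\theta^2W/800)\le p,\qquad q^W(1-\theta)^{-1/2}\le\tfrac12.$$
The events of Lemma 2 then occur in all the cycles with probability at least $1-p$.

Each of the last $R$ cycles at least halves the norm of the gradient in the current metric. Each of the $2R$ cycles multiplies the diameter of $Z$ in that metric by at most $\sqrt{1+6\theta}\le\sqrt2$, and the initial diameter is at most $6M\nu$ by (2). For $k=2RW$ and any $z'\in Z$, therefore,

$$\langle Sf_k'(z_k),z_k-z'\rangle\le\theta^22^{-R}\cdot2^R\cdot6M\nu\le M^2\nu.$$

Finally, $Sf_k'=\tau_kSf'+M^2b'$. Convexity–concavity and (2) give

$$f(x_k,y')-f(x',y_k)\le\langle Sf'(z_k),z_k-z'\rangle\le\frac{2M^2\nu}{\tau_k}=\varepsilon.$$

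Q.E.D.

## 3. Superlinearly Convergent Modification of the Method

For $f=xy$, a step (4), (5) multiplies the error in its own metric by at least $\sqrt3/2$, whatever the two matrices. To obtain superlinear convergence we therefore change the step. Consider an unconstrained problem, put $f_k=f$, keep (6) and (7), and replace (4) and (5) by

$$\bar z_k=z_k+D_k^{-1}f'(z_k),\qquad z_{k+1}=\bar z_k-D_k^{-1}f'(\bar z_k).\tag{19}$$

Both players first ascend and then descend, so the method is still uncoupled. Scalar steps with alternating signs were used for saddle-point problems by Shugart and Altschuler [17]. If $f$ is quadratic and $KD^{-1}K=D$, then (19) is exactly a Newton step.

**Theorem 2.** *There are absolute constants $\theta,C_1,C_2,C_3>0$ with the following property. Suppose that:*

1. *The function $f$ is convex–concave and has a Lipschitz Hessian near a point $z_*$ with $f'(z_*)=0$.*
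2. *The singular values of $K=f''(z_*)$ lie in $[L/\kappa,L]$, where $L>0$ and $\kappa\ge1$, and $D_0=LI$.*
3. *For a given $p\in(0,1)$, put*
$$R=\lceil C_1\ln(2\kappa)\rceil,\qquad W=\lceil C_2(N+\ln(R/p))\rceil,\qquad t_i=\max(1,i/R).$$
*Cycle $i=0,1,\dots$ has length $W_i=\lceil Wt_i^2\rceil$ and parameter $\theta_i=\theta t_i^{-1/2}$, and $\rho_k=2^{-k}\rho_0$.*

*If $\|z_0-z_*\|$ and $\rho_0>0$ are sufficiently small, then with probability at least $1-p$ the method (6), (7), (19) satisfies, for all $k$,*

$$\|z_{k+1}-z_*\|_{D_{k+1}}\le C_3\Bigl(1+\frac k{RW}\Bigr)^{-1/30}\|z_k-z_*\|_{D_k},\tag{20}$$

*and $\|z_k-z_*\|^{1/k}\to0$. For quadratic $f$, the point $z_0$ and the number $\rho_0>0$ are arbitrary.*

Thus any prescribed contraction factor is attained after a number of iterations proportional to $(N+\ln(R/p))\ln(2\kappa)$.

**Proof.** We apply Lemma 2 in every cycle with the same matrix $K$. For large $C_2$, the total probability of failure is at most
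$$\sum_i\exp(3N-\theta^2Wt_i/800)\le p.$$
Let $\sigma_i$ and $\omega_i$ be the values of $\sigma(K,\cdot)$ and $\omega(K,\cdot)$ at the beginning of cycle $i$. We first derive (20) assuming (10), and then verify (10).

Initially $1/\kappa\le\sigma_0\le1$ and $\omega_0\le\ln\kappa$. By the remarks after Lemma 2, $\sigma_i$ never exceeds $2$, and it enters $[1/2,2]$ within $O(\theta^{-1}\ln(2\kappa))$ cycles. At that time $\omega_i=O(\ln(2\kappa))$, and a further $O(\theta^{-1}\ln(2\kappa))$ cycles bring it below $1$. Hence (13) holds for all $i\ge R$ if $C_1$ is large.

We claim that for $i\ge R$

$$\omega_i\le t_i^{-1/10},\qquad|\ln\sigma_i|=O(t_i^{-1/10}).\tag{21}$$

Both bounds hold for $i=R$. Note that
$$t_{i+1}^{-1/10}\ge t_i^{-1/10}\Bigl(1-\frac1{10Rt_i}\Bigr).$$
The function $\omega-c\theta_i\omega^5/4$ increases on $[0,1]$. For small $\theta$ and large $C_1$, inequality (12) therefore gives the induction step

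$$\omega_{i+1}\le t_i^{-1/10}-\frac{c\theta}{4t_i}+\frac{O(\theta^2)}{t_i}\le t_{i+1}^{-1/10}.$$

In (11) we have $\vartheta=1+O(\omega_i)$. Also, $(\sigma^2-1)/\ln\sigma\in[1,5]$ for $\sigma\in[1/2,2]$. Hence

$$|\ln\sigma_{i+1}|\le(1-\theta_i)|\ln\sigma_i|+O(\theta_it_i^{-1/10}).$$

Since $\theta_i/2\ge1/(10Rt_i)$ for large $C_1$, the second bound in (21) also follows by induction.

Let iteration $k$ belong to cycle $i$, and take the initial metric of this cycle equal to $I$. Then $\|I-K^2\|=O(t_i^{-1/10})$. This follows from (21) for $i\ge R$, and from $\sigma_i\le2$ for $i<R$. Suppose that the Hessians on the segments $[z_*,z_k]$ and $[z_*,\bar z_k]$ are within $\theta_i$ of $K$. Since $D_k$ and $D_{k+1}$ are $I+O(\theta_i)$, formula (19) gives

$$z_{k+1}-z_*=(I-K+O(\theta_i))(I+K+O(\theta_i))(z_k-z_*)=(I-K^2+O(\theta_i))(z_k-z_*).$$

As $k\le(i+1)W_i\le4RWt_i^3$, this proves (20).

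It remains to justify (10) and the assumption on the segments. We use induction on $k$, and the constants may now depend on the problem and the parameters. By (7), $D_k\succeq e^{-k/10}D_0$. In the initial metric of the current cycle, the Lipschitz constant of $f''$ is therefore $O(e^{3k/20})$. The numbers $W_i$ and $1/\theta_i$ are bounded by a polynomial in $k$.

If (20) holds before step $k$, then
$$\|z_k-z_*\|_{D_k}\le\Gamma_k\|z_0-z_*\|_{D_0},$$
where the deterministic sequence $\Gamma_k$ decays faster than every geometric progression. It follows that $\|\bar z_k-z_*\|_{D_k}$ obeys the same bound up to a constant factor, provided $z_k$ is close to $z_*$. Moreover, $\|s_k\|^2\le2W_i$, so $\|e_k\|=O(e^{3k/20}2^{-k}W_i\rho_0)$.

Thus one sufficiently small choice of $\|z_0-z_*\|$ and $\rho_0$ keeps all the points in the given neighborhood of $z_*$ and ensures both assumptions at every step. The bounds on $\Gamma_k$ and $D_k$ also give $\|z_k-z_*\|^{1/k}\to0$. For quadratic $f$ the two assumptions hold automatically. Q.E.D.

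## 4. Uncoupled Method for Nonsmooth Saddle-Point Problems

Theorem 1 depends on condition (14). We now show that linear convergence at a rate determined by the dimensions is possible without any smoothness. The method of this section is a cutting-plane method in which the players take turns, and we count only evaluations of subgradients.

In one *round* each player chooses a point and receives only its own partial subgradient at the resulting pair (a supergradient for the maximizer). Function values are not observed.

Nesting two cutting-plane methods gives a bound containing $\ln^2(1/\varepsilon)$, since every inner problem is solved from the beginning. Fomin and Gasnikov [18] avoid accurate inner solves when the inner problem is smooth and strongly convex. Here we avoid them by shrinking the sets of both players together.

We use Grünbaum's inequality [19]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The averaging in (23) is an accuracy certificate in the sense of [6].

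**Theorem 3.** *Suppose that:*

1. *The convex bodies $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ lie in the unit balls.*
2. *The function $f$ is convex–concave, and at every point of $Z$ the players receive partial subgradients of norm at most $1$.*
3. *Each player knows its own set and the numbers $n$, $m$ and $\varepsilon\in(0,1)$.*

*Then a deterministic uncoupled method finds a point with gap at most $\varepsilon$ in $O(nm\ln N\ln(N/\varepsilon))$ rounds.*

For fixed dimensions this dependence on $\varepsilon$ is optimal even for minimization with a full first-order oracle [20]. We do not know whether $nm$ can be replaced by $n+m$.

**Proof.** Let
$$h(x,y)=f(x,y)+\frac\varepsilon4(\|x\|^2-\|y\|^2).$$
Each player can compute its own partial subgradient of $h$. Let $(x_*,y^*)$ be the saddle point of $h$. Its gap for $f$ is at most $\varepsilon/2$. Adding a constant, we may assume that $h(x_*,y^*)=0$. Then $|h|\le4$ on $Z$.

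A stage of the method starts with a number $\Delta$ and convex bodies $X'\subseteq X$, $Y'\subseteq Y$ containing $x_*$, $y^*$. Put $\phi(x)=\max_{y\in Y'}h(x,y)$ and

$$A(t)=\{x\in X':\phi(x)\le t\},\qquad B(t)=\{y\in Y':\min_{x\in X'}h(x,y)\ge-t\}.$$

The function $\phi$ is convex, $\phi(x_*)=0$, and $\phi(x)\ge\frac\varepsilon4\|x-x_*\|^2$. With $\varrho=1/(3240N^3)$, we maintain the inequalities

$$\operatorname{vol}A(\Delta)\ge\varrho^n\operatorname{vol}X',\qquad\operatorname{vol}B(\Delta)\ge\varrho^m\operatorname{vol}Y'.\tag{22}$$

They hold initially with $\Delta=4$, $X'=X$, $Y'=Y$. We show how to replace $\Delta$ by $d=\Delta/N$.

Suppose first that the minimizer holds a point $x\in X'$ fixed. Starting from a copy of $Y'$, the maximizer repeatedly plays the centroid $y_j$, receives $g_j$, and keeps the part where $\langle g_j,y-y_j\rangle\ge0$. If some $g_j=0$, it sets $\hat y=y_j$, which is an exact best response. Otherwise, after $O(m\ln N)$ rounds the remaining volume is less than $(\varrho/(N+1))^m\operatorname{vol}Y'$.

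By (22), for every $y\in Y'$ some point $(Ny+w)/(N+1)$ with $w\in B(\Delta)$ has been cut off. For the corresponding index $j$,

$$N\langle g_j,y-y_j\rangle<\langle g_j,y_j-w\rangle\le h(x,y_j)-h(x,w)\le\phi(x)+\Delta.$$

The maximizer chooses convex weights $\lambda_j$ minimizing $\max_{y\in Y'}\sum_j\lambda_j\langle g_j,y-y_j\rangle$. By the minimax theorem, the minimum is at most $(\phi(x)+\Delta)/N$. By concavity, the point $\hat y=\sum_j\lambda_jy_j$ satisfies

$$h(x,\hat y)\ge\phi(x)-\frac{\phi(x)+\Delta}N\ge\frac{\phi(x)}2-d.\tag{23}$$

The maximizer now plays $\hat y$. The minimizer receives a subgradient $g$ such that

$$\langle g,x'-x\rangle\le\phi(x')-\phi(x)/2+d\quad\forall x'\in X'.\tag{24}$$

We call this procedure a *query* at $x$.

The minimizer keeps a convex body $U$, initially $X'$, and a list of accepted points, initially empty. Let $x^c$ be the centroid of $U$ and $\gamma=1/(20N)$. The next query is made at a point of $x^c+\gamma(U-x^c)$ farthest from the affine hull of the accepted points, or at $x^c$ if there are none. Let $\delta=\max_{x',x''\in U}\langle g,x'-x''\rangle$. There are two cases.

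1. If $\delta\le2d/\gamma=40\Delta$, the point $x$ is accepted. Taking $x'=x_*$ in (24) gives $\phi(x)\le81\Delta$.
2. Otherwise $U$ is intersected with the half-space $\langle g,x'-x\rangle\le2d$. By (24), this preserves the inclusion $A(d)\subseteq U$, and in particular $x_*\in U$.

In the second case, the retained part satisfies $\langle g,x'-x^c\rangle\le2\gamma\delta$. The volume of a convex body is at least $1/n$ times its width in a direction times the area of any section orthogonal to that direction. Hence the slab $0\le\langle g,x'-x^c\rangle\le2\gamma\delta$ contains at most the fraction $2\gamma n\le1/10$ of $U$. Together with Grünbaum's inequality, this shows that the cut leaves less than $3/4$ of the volume.

On the other hand, contraction toward $x_*$ and (22) give

$$\operatorname{vol}U\ge\operatorname{vol}A(d)\ge N^{-n}\operatorname{vol}A(\Delta)\ge(\varrho/N)^n\operatorname{vol}X'.$$

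So there are $O(n\ln N)$ cuts. The minimizer stops when it has accepted $n+1$ points $a_0,\dots,a_n$.

Let $\ell_j$ be the distance from $a_j$ to the affine hull of its predecessors. By the choice of $a_j$, the final body $U$ has width at most $2\ell_j/\gamma$ in the direction of the corresponding perpendicular. These $n$ directions are mutually orthogonal. The simplex with vertices $a_j$ has volume $\ell_1\cdots\ell_n/n!$ and lies in $A(81\Delta)$. Contracting it toward $x_*$ by the factor $1/(81N)$, we obtain

$$\operatorname{vol}A(d)\ge\Bigl(\frac1{81N}\cdot\frac\gamma{2n}\Bigr)^n\operatorname{vol}U\ge\varrho^n\operatorname{vol}U.$$

The players now exchange roles, still using the old sets $X'$ and $Y'$. Afterwards each replaces its set by its final body $U$. Shrinking $Y'$ can only decrease $\phi$, and the symmetric statement holds for $X'$. Thus (22) holds for the new sets with $d$ in place of $\Delta$.

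Every query and every half of a stage is allotted its worst-case number of rounds, so no signal is needed to change turns. A stage takes $O(nm\ln^2N)$ rounds.

After $O(\ln(N/\varepsilon)/\ln N)$ stages, a stage is run with $\Delta\le\varepsilon^3/5184$. Each player outputs a point accepted in that stage. For the minimizer, $\frac\varepsilon4\|a_0-x_*\|^2\le81\Delta$, so $\|a_0-x_*\|\le\varepsilon/4$. The same bound holds for the maximizer. Since $f$ is $1$-Lipschitz in each variable, the gap is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$. Q.E.D.
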